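# On Optimal Transport onto Voronoi Cells for Generating Distributions on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution on a manifold can be generated by splitting the manifold into geodesic Voronoi cells and transporting the uniform distribution on a cube onto each cell. Regularity theory for optimal transport requires a convex target, whereas a small cell is only nearly convex in normal coordinates. We ask whether this is enough when the density is merely bounded above and below. The answer depends on the contrast of the density, the ratio of its supremum to its infimum, and the critical contrast is 9. In every dimension $d\ge2$, if the target has one concave boundary point, however weakly curved, then some density of contrast at most 9 has an optimal map that is not uniformly continuous. In the plane, for any fixed contrast below 9, optimal maps onto polygons with sufficiently weakly curved sides are $1/2$-Hölder up to the corners. Hence, on a closed surface with a point of negative curvature, refining the cells guarantees Hölder local transports if and only if the contrast is less than 9.

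## 1 Introduction

A generative model represents a distribution $Q$ as the pushforward of a simple distribution. Dahal, Havrilla, Chen, Zhao and Liao [8] study such models when $Q$ lives on a $d$-dimensional manifold $\mathcal M$ and has a density with $c\le q\le C$. They assemble an oracle generator from local maps

$$g_j^*=\exp_{c_j}\circ\,T_j ,$$

where $T_j$ is the optimal transport from $(0,1)^d$ to a ball in a tangent space. The ball is convex, so Caffarelli's theorem makes $T_j$ Hölder continuous, and a neural network can approximate it.

Appendix B of [8] proposes disjoint Voronoi cells in place of overlapping balls. Since a cell need not be convex in normal coordinates, it is first deformed onto a ball. Yet a cell of radius $r$, magnified to unit size, is within $O(r^2)$ of a convex polytope. This suggests two questions.

**Q1:** *If the cells are small enough, is the optimal transport onto each undeformed cell Hölder continuous for all densities with $c\le q\le C$?*

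**Q2:** *If the answer depends on $C/c$, where does it change?*

The answer to **Q1** is yes under positive sectional curvature. Under negative Ricci curvature it is no as soon as $C/c\ge9$, however small the cells are. For **Q2**, we prove that on every closed surface the answer is yes when $C/c<9$. These statements follow from two Euclidean results, which show how far convexity can be relaxed in Caffarelli's theorem.

The number 9 arises as follows. A sublevel set of height $h$ of a planar transport potential has some length $w$ and thickness about $h/w$. Along it, a curved side deviates from its tangent by order $w^2$. Curvature therefore matters at small scales only if the potential can be as flat as a cubic. The partial Legendre transform turns the Monge–Ampère equation into $W_{ss}+qW_{tt}=0$. The extremal cubic is $W=s(s^2-t^2)$ on $|t|\le s$, reflected oddly across the diagonals. It has $q=3$ in two sectors and $q=1/3$ in the other two.

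## 2 Preliminaries

**Notation.** We write $y=(y',y_d)$, $B_r$ for the open ball about the origin, and $|E|$ for Lebesgue measure. Absolutely continuous measures are identified with their densities. The *contrast* of a positive function is $\sup q/\inf q$. In proofs, $c$ and $C$ denote positive constants that may change from line to line.

### 2.1 Riemannian Geometry

**Definition 1 (Nets and cells).** Sites $c_1,\dots,c_J\in\mathcal M$ form an *$r$-net* if their mutual distances are at least $r$ and every point is within distance $r$ of a site. The *cell* $V_j$ consists of the points strictly closer to $c_j$ than to any other site. For small $r$, its preimage under $\exp_{c_j}$ near the origin is an open set $\tilde V_j\subset B_r$. Here $T_{c_j}\mathcal M$ is identified with $\mathbb R^d$ by any orthonormal frame.

We use the classical Taylor expansion

$$d_{\mathcal M}(\exp y,\exp w)^2=|y-w|^2-\tfrac13\mathrm{Rm}(y,w,w,y)+O\big((|y|+|w|)^5\big),\tag{1}$$

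whose remainder is smooth and may be differentiated.

### 2.2 Optimal Transport Theory

Let $X$ be a convex body carrying Lebesgue measure, and let $\nu$ be a compactly supported measure of the same mass. There is an almost everywhere unique map $T=\nabla u$, with $u$ convex, that pushes the first measure to the second. This *Brenier map* is optimal for the quadratic cost. Suitably normalized potentials $u$ converge uniformly when the targets converge weakly within a bounded set [17].

The dual potential is $v(y)=\max_{x\in X}(x\cdot y-u(x))$. Its Monge–Ampère measure $\mu_v(E)=|\partial v(E)|$ equals $\nu$.

The change of coordinates

$$y=y_0+L\tilde y,\qquad x=x_0+hL^{-\top}\tilde x\tag{2}$$

carries Brenier maps to Brenier maps. The potentials are divided by $h$ after affine functions are subtracted. We always rescale both measures so that the source keeps density 1. This multiplies the target density by $(\det L)^2/h^d$.

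**Proposition 1** (Caffarelli [1, 2]). *If $\nu$ has a density of finite contrast on a bounded convex domain, then $T$ is Hölder continuous on $X$.*

The following facts are standard. See [9] for (a)–(c) and [2] for (d).

**Proposition 2.** *Let $S\subset\mathbb R^d$ be a bounded convex domain.*

*(a) If $w$ is convex and vanishes on $\partial S$, then*
$$|w(y)|^d\le C_d\operatorname{diam}(S)^{d-1}\operatorname{dist}(y,\partial S)\,\mu_w(S),\qquad \|w\|_\infty^d\le C_d|S|\,\mu_w(S).$$
*Any convex $w$ with $\mu_w\ge\lambda$ on $S$ has oscillation at least $c_d(\lambda|S|^2)^{1/d}$.*

*(b) For bounded $f\ge0$, the problem $\mu_w=f$, $w|_{\partial S}=0$ has a unique convex solution. It is stable under Hausdorff convergence of $S$ and weak convergence of uniformly bounded $f$. If $f$ is smooth and bounded below by a positive constant, $w$ is smooth and strictly convex in $S$.*

*(c) Let $v$ be convex on $\mathbb R^2$, vanish at $0$, be positive elsewhere, and satisfy $K^{-1}\le\mu_v\le K$ near $0$. For small $h$ there is an ellipse $E$ of area $\pi h$, centered at $0$, with $C_K^{-1}E\subset\{v<h\}\subset C_KE$.*

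*(d) Let $v$ be convex and Lipschitz on $\mathbb R^d$, with $\mu_v\ne0$. For every $z$ and $h>0$ there is an affine $l$ such that $l(z)=v(z)+h$ and $\{v<l\}$ is bounded with centroid $z$.*

## 3 Main Results

We begin in Euclidean space. The source is always the uniform distribution on $[0,1]^d$. A boundary point of an open set $\Omega$ is *concave* if nearby $\Omega=\{F<0\}$ with $F\in C^2$, and at that point $\nabla F\ne0$ and $D^2F(\xi,\xi)<0$ for some $\xi\perp\nabla F$.

**Theorem 1 (Failure at Contrast 9).** *Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be a bounded open set with a concave boundary point. Let $\omega$ be a probability density on $\Omega$ that is positive and Lipschitz on $\bar\Omega$. Then at least one of the following holds.*

1. *The Brenier map onto $\omega$ has no continuous extension to $[0,1]^d$.*
2. *There is a smooth $q$ of contrast at most 9 such that $q\omega$ is a probability density whose Brenier map is discontinuous at an interior point of the cube.*

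In either case, a smooth factor of contrast at most 9 gives a map that is not uniformly continuous, and hence not Hölder with any exponent. One may take $\omega$ constant. We allow a weight to accommodate the Riemannian volume.

**Theorem 2 (Regularity below Contrast 9).** *For $\Lambda<9$ and $\theta\in(0,1/2)$ there are $\varepsilon,C>0$ with the following property. Let*

$$\Omega=\{y\in B_2:F_i(y)<0\text{ for all }i\}\subset B_1\subset\mathbb R^2,\qquad \|F_i-(n_i\cdot y-b_i)\|_{C^2(B_2)}\le\varepsilon,$$

*where $b_i\ge\theta$ and the unit vectors $n_i$ are at mutual distance at least $\theta$. For every probability density on $\Omega$ of contrast at most $\Lambda$, the Brenier map satisfies*

$$|T(x)-T(\bar x)|\le C|x-\bar x|^{1/2}\qquad\text{for all }x,\bar x\in[0,1]^2.$$

We apply these results under the following assumptions.

**Assumption 1.** $\mathcal M$ is a smooth, closed, connected Riemannian manifold of dimension $d\ge2$, and the sites form an $r$-net.

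**Assumption 2.** $Q$ has a density of contrast at most $\Lambda$ with respect to volume.

Let $T_j$ be the Brenier map onto $Q(\cdot\,|\,V_j)$, read in normal coordinates on $\tilde V_j$.

**Theorem 3 (Transport onto Voronoi Cells).** *Under Assumptions 1 and 2, the following hold for $r<r_0(\mathcal M,\Lambda)$.*

1. *If $\mathcal M$ has positive sectional curvature, every $\tilde V_j$ is convex and every $T_j$ is Hölder.*
2. *If the Ricci curvature is negative definite at some point and $\Lambda\ge9$, then for every net there is a $Q$ for which some $T_j$ is not uniformly continuous. If it is negative definite everywhere, one $Q$ does this for all $j$.*
3. *If $d=2$ and $\Lambda<9$, every $T_j$ is $1/2$-Hölder, whatever the curvature.*

In cases 1 and 3, selecting cell $j$ with probability $Q(V_j)$ and applying $\exp_{c_j}\circ T_j$ gives a piecewise Hölder oracle of the form used in [8]. In case 2, the bad local distribution cannot be approximated arbitrarily well in $W_1$ by an equicontinuous family of gradients of convex functions. Indeed, a uniform limit would be a uniformly continuous Brenier map. The main theorems of [8] use convex balls and are unaffected.

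**Comparison to Related Works.** Caffarelli [1] gave a discontinuous Brenier map onto a dumbbell. Ma, Trudinger and Wang [14] showed that convexity of the target is necessary for continuity over all smooth positive densities. Their argument concentrates mass and gives no contrast bound uniform over targets. Chodosh et al. [7] obtain planar discontinuities from a large amount of boundary concavity, and Jhaveri [12] obtains them from small Lipschitz perturbations of a square. The size and structure of the singular set are studied in [4, 10, 15].

In the other direction, regularity survives small smooth perturbations of the domains when the densities are nearly constant or have a fixed modulus of continuity [3, 5, 12]. To our knowledge, neither a universal contrast forcing failure nor the critical contrast for stability was known.

Several ideas in our proofs come from earlier work. Homogeneous solutions with eccentric sublevel sets go back to Wang [18]. Reflection across a nearly flat boundary appears in [3, 12]. Savin and Yu [16] exploit the simplification of planar convex domains at large eccentricity, for constant densities. The partial Legendre transform is classical, and sharp contrast-dependent Hessian estimates were recently obtained in [6, 13]. Lemma 1 below is a Lewy–Stampacchia type argument; see [11].

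## 4 Proof of Main Results

### 4.1 Proof of Failure at Contrast 9 in Theorem 1

We trap a dual potential between two barriers that force a discontinuity. For $w\in C(\bar\Omega)$, let $w^*(x)=\max_{y\in\bar\Omega}(x\cdot y-w(y))$. For almost every $x$ the maximizer is unique and equals $\nabla w^*(x)$. Let $\nu_w$ be the image of Lebesgue measure on $X$ under $\nabla w^*$.

If $w_1\le w_2$, a maximizer for $w_1$ at which the two functions agree is also a maximizer for $w_2$. Hence

$$\nu_{w_1}\le\nu_{w_2}\quad\text{on }\{w_1=w_2\}.\tag{3}$$

**Lemma 1.** *Let $\nu^-\le\nu^+$ be finite measures on $\bar\Omega$. Let $v^-\le v^+$ be Lipschitz, with $\nu_{v^-}\ge\nu^-$ and $\nu_{v^+}\le\nu^+$. Then some continuous $w$ between $v^-$ and $v^+$ satisfies $\nu^-\le\nu_w\le\nu^+$.*

*Proof.* Minimize $\int_Xw^*\,dx+\int w\,d\nu^-$ over continuous $w$ between the barriers. Replacing $w(y)$ by the larger of $v^-(y)$ and $\max_{x\in X}(x\cdot y-w^*(x))$ does not increase $w$ and leaves $w^*$ unchanged on $X$. These replacements are uniformly Lipschitz, so a minimizer exists.

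The derivative of the functional in direction $\phi$ is $\int\phi\,d(\nu^--\nu_w)$. Thus $\nu_w\le\nu^-$ on $\{w<v^+\}$ and $\nu_w\ge\nu^-$ on $\{w>v^-\}$. On the two contact sets, (3) gives the remaining bounds. ∎

Next we find a boundary point at which the potential is almost quadratic.

**Lemma 2.** *In Theorem 1, suppose the Brenier map onto $\omega$ extends continuously to the cube. Then, along a sequence of coordinate systems (2), the following hold.*

*(a) $B_3\cap\{x_d\ge0\}\subset X\subset\{x_d\ge0\}$.*

*(b) In $\mathcal C=\{|y'|<3,\ y_d<3\}$ we have $\Omega=\{y_d>\psi(y')\}$, with $\psi(0)=0$ and $\nabla\psi(0)=0$. For some positive numbers $\kappa\to0$, uniformly in $y'$,*
$$D^2\psi=o(1),\qquad \psi_{11}=-(1+o(1))\kappa,\qquad \psi_{1j}^2=o(\kappa).$$

*(c) $\omega(0)=1$, and $\omega$ has Lipschitz constant $o(1)$.*

*(d) $v\ge0$, and $v=\frac12|y'|^2+\frac12(y_d)_+^2+o(1)$ uniformly in $\mathcal C$.*

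*Proof.* **Step 1: Supporting planes.** We have $T(X)=\bar\Omega$. Also, $x\in\partial v(y)$ exactly when $y\in T(x)+N(x)$, where $N(x)$ is the outer normal cone of $X$.

Suppose $y=T(x_0)$ and $y=T(x)+n$ with $n\in N(x)$. Then $v$ is affine on $[y-n,y+n]$, so $x_0\in\partial v(y\pm n)$ and $\pm n\in N(x_0)$. This forces $n=0$. Consequently,

$$\text{no affine function supports }v\text{ at two distinct points of }\bar\Omega.\tag{4}$$

**Step 2: Choosing the point.** Let $\Gamma$ be a relatively open set of concave boundary points. Subgradients at points outside $\bar\Omega$ lie in $\partial X$. Taking limits, $\partial v(y)$ meets $\partial X$ for every $y\in\Gamma$. By Baire's theorem we may shrink $\Gamma$ so that one facet meets all these sets. Choose coordinates in which this facet lies in $\{x_d=0\}$ and $X\subset\{x_d\ge0\}$.

Now $v$ is nondecreasing in $y_d$, and it is constant on each downward ray from $\Gamma$. By (4), these rays meet $\bar\Omega$ only at their starting points. Hence $e_d$ cannot be tangent to an open piece of $\Gamma$. After shrinking again, $\Gamma$ is a graph $y_d=\psi(y')$ with $\Omega$ above it, and $v=\phi(y')$ below it.

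If $p\in\partial\phi(y')$, then $(p,0)\in\partial v(y',\psi(y'))$. So (4) makes $\phi$ strictly convex. On a small ball, subtract from $\phi$ a supporting plane at the center and a small multiple of the squared distance to the center. The result has an interior minimum. After translating that point to the origin and shearing, we have

$$v\ge0=v(0),\qquad v(y)\ge c|y'|^2,\qquad|\psi(y')|\le C|y'|^2$$

for small $y'$. By (4), $v(te_d)>0$ for $t>0$.

**Step 3: Blowing up.** For small $\tau$, set $b=C\tau/c$ and $\hat v(y',t)=v(y',|t|-2b)$. This function is convex. The sets $S=\{\hat v<\tau\}$ shrink to the origin and lie in $\{c|y'|^2\le\tau\}$. On $S$, the measure $\mu_{\hat v}$ has bounded density, equal to $\omega(0)+o(1)$ where $|t|>3b$.

By symmetry, the John ellipsoid of $S$ is a translate of $LB_1$, with $L=\operatorname{diag}(A,a)$ and $\|A\|\le C\sqrt\tau$. Proposition 2(a) gives $|S|\ge c\tau^{d/2}$, so $a\ge c\sqrt\tau$. Therefore

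$$b/a\to0,\qquad\|A\|^2/a\to0.\tag{5}$$

Put $h=(\omega(0)(\det L)^2)^{1/d}$. By Proposition 2(b), a subsequence of $(\hat v\circ L-\tau)/h$ converges to a smooth solution of $\det D^2w=1$ with zero boundary values. The origin is its minimum point, and is interior by Proposition 2(a). Since $w$ is even in $t$, the matrix $D^2w(0)$ is block diagonal.

Normalize this Hessian, zoom in at the origin, and take a diagonal sequence preserving (5). This gives (c) and (d).

Rotate the new variable $y'$ so that $Ae_1$ is parallel to a fixed unit vector $\xi$ with $D^2\psi(0)(\xi,\xi)<0$. The new graph is $\psi(Ay')/a$. Then (5) gives (b), with $\kappa=|Ae_1|^2|D^2\psi(0)(\xi,\xi)|/a$.

Finally, subgradients below the graph eventually cover $\{|x'|\le10,\ x_d=0\}$, and those at $10e_d$ tend to $10e_d$. Convexity of $X$ gives (a). ∎

The barriers come from the following planar construction, proved in Appendix A. Let $W^\circ(s,t)=\frac12(s^2-t^2)$.

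**Lemma 3.** *There are absolute constants $c_0\in(0,1/2]$ and $C_0$ such that, for every small $\kappa>0$, there are $\ell\in(0,1)$ and $C^{1,1}$ functions $W^-\le W^+$ on $\mathbb R\times[0,\infty)$ with the following properties. Write $R=\max(|s|,t,\ell)$.*

*(a) $W^\pm=W^\circ$ for $R\ge2$, and $|W^\pm|+|\nabla W^\pm|\le C_0R$ for $R\le2$.*

*(b) $\operatorname{ess\,sup}W^\pm_{tt}<0$, and $W_t^+(s,0)=0\le W_t^-(s,0)$.*

*(c) Almost everywhere in $\{R\le2\}$, for all $\kappa'\in[0.9\kappa,1.1\kappa]$,*
$$W^+_{ss}+\kappa't\le(3-c_0R)(-W^+_{tt}),\qquad -W^-_{tt}\le(3-c_0R)(W^-_{ss}+\kappa't).$$

*(d) $\max_tW^-(0,t)>W^+(\pm\ell,0)$.*

*Proof of Theorem 1.* Suppose the first alternative fails. We choose a small $\eta$, then a small $\gamma$, and then coordinates far along the sequence of Lemma 2.

**Step 1: Local barriers.** Write $y'=(s,z)$ with $z\in\mathbb R^{d-2}$. On $|z|\le2$, choose $g$ with

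$$\det D^2g(z)=\omega(0,z,\psi(0,z)),\qquad g=\tfrac12|z|^2+o(1)\text{ in }C^2.$$

It exists by the implicit function theorem in $C^{2,1/2}$, since the linearized operator is the Laplacian. Let $0\le\chi(z)\le1$ be smooth and supported in $|z|\le1/2$, with $\chi(0)=1$. Then $|\nabla\chi|^2\le C(1-\chi)$. If $d=2$, take $g=0$ and $\chi=1$.

Take $W^\pm$ from Lemma 3 with parameter $\gamma\kappa$. For $|y'|<2$ and $y_d<2$, define

$$\begin{aligned}\Phi^\pm(y',t)&=(1-\chi)W^\circ(s,t)+\chi\gamma^2W^\pm(s/\gamma,t/\gamma)+g(z)-t\psi(y'),\\ w^\pm(y)&=\max_{0\le t\le3}\big(\Phi^\pm(y',t)+ty_d\big).\end{aligned}$$

Using $W^\circ$ in place of $W^\pm$ gives $w^\circ=\frac12s^2+g(z)+\frac12(y_d-\psi)_+^2$. We have $w^-\le w^+$ and $|w^\pm-w^\circ|\le C\gamma^2$. Moreover $w^\pm=w^\circ$ where $w^\circ\ge1/4$.

By Lemma 3(b), on $\bar\Omega$ the maximizer solves $\Phi^\pm_t=-y_d$. Thus $w^\pm$ is $C^{1,1}$ there, $\partial_dw^\pm=t\ge0$, and $\partial_dw^+=0$ on the graph of $\psi$. Differentiating gives

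$$\det D^2w^\pm=\frac{\det D^2_{y'}\Phi^\pm}{-\Phi^\pm_{tt}}\quad\text{almost everywhere}.$$

Consider the region $|s|,t\le2\gamma$, and evaluate $R$ and the derivatives of $W^\pm$ at $(s/\gamma,t/\gamma)$. By Lemmas 2(c) and 3(a), the $z$-block of $D^2_{y'}\Phi^\pm$ is close to the identity and has determinant $(1+O(\gamma R))\omega(y)$. The mixed entries have squared norm at most $C(1-\chi)\gamma^2+o(\kappa)t^2$. Hence the Schur complement of the $z$-block is

$$\chi(W^\pm_{ss}+\kappa't)+(1-\chi)(1+O(\gamma)),\qquad\kappa'=(1+o(1))\kappa.$$

Also $-\Phi^\pm_{tt}=\chi(-W^\pm_{tt})+1-\chi$. For small $\gamma$, the margin $c_0R$ in Lemma 3(c) absorbs the error $O(\gamma R)$. Outside this region, $D^2_{y'}\Phi^\pm=I+o(1)$ and $\Phi^\pm_{tt}=-1$. We obtain

$$\det D^2w^+\le3\omega,\qquad\det D^2w^-\ge\omega/3.\tag{6}$$

The same computation shows that $\Phi^-$ is convex in $y'$. Therefore $w^-$ is convex, including below the graph.

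**Step 2: Global barriers.** Fix a smooth $\zeta\ge0$ that vanishes on $(-\infty,1/2]$ and has $\zeta(1)=3$. On $U=\{w^\circ\le1\}$ set

$$\begin{aligned}v^+&=\min\{v+\eta(v+1),\ w^++\eta\zeta(w^\circ)\},\\ v^-&=\max\{v-\eta(v+1),\ w^--\eta\zeta(w^\circ)\}.\end{aligned}$$

Outside $U$, use the first entries. We may assume that $v$ and $w^\pm$ are within $\eta/10$ of $w^\circ$ on $U$. Then the first entries are selected near $\partial U$, and $v^\pm=w^\pm$ where $w^\circ\le1/2$. Also $v^-\le v^+$.

Where $w^\circ>1/4$, the second entries have Hessian $I+O(\eta)$ above the graph. Below it, they depend only on $y'$ and have Hessian $I+O(\eta)$ in that variable. So they still satisfy (6), and $v^-$ is convex on $\mathbb R^d$.

Since $X$ is convex and contains $0$, scaling $x$ gives

$$\nu_{(1+\eta)v}\le(1+\eta)^d\omega,\qquad\nu_{(1-\eta)v}\ge(1-\eta)^d\omega.$$

By (3), we get $\nu_{v^+}\le3\omega$ and $\nu_{v^-}\ge\omega/3$ wherever the respective first entry is selected.

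Elsewhere, no boundary point maximizes $x\cdot y-v^+(y)$ when $x_d>0$, because $\partial_dv^+=0$ there. At an interior maximizer, $x=\nabla v^+$, and $D^2v^+\ge0$ if it exists. The area formula and (6) give $\nu_{v^+}\le3\omega$.

Where $v^-$ exceeds its first entry in $\Omega$, we have $\partial_dv^-\ge0$. Convexity and Lemma 2(d) give $|\nabla v^-|<3$ there, so $\nabla v^-\in X$. For Borel subsets $E$ of this region,

$$\nu_{v^-}(E)\ge|\nabla v^-(E)|\ge\tfrac13\int_E\omega.$$

Lemma 1 now gives $w$ between $v^-$ and $v^+$ with $\nu_w=q\omega$ and $1/3\le q\le3$.

**Step 3: Locating a discontinuity.** The Brenier potential for $q\omega$ is $u_1=w^*$. Its dual potential $v_1$ equals $w$ on the support $\bar\Omega$. Let $y^\pm$ be the boundary points with $y'=(\pm\gamma\ell,0)$. The barriers and Lemma 3(d) give

$$v_1(0)>v_1(y^\pm),\qquad u_1(0)<2\eta,\qquad v_1<0.7\text{ on }\bar\Omega\cap\bar B_{1.1}.\tag{7}$$

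The midpoint of $y^+$ and $y^-$ lies vertically below $0$, and $v_1$ is smaller there than at $0$. Hence some point $\bar y=-be_d$, with $b>0$, has a subgradient $\bar x$ with $\bar x_d>0$.

Test the subgradient inequality at $y=\bar x/|\bar x|+e_d/10\in\Omega$. Since $v_1\ge-u_1(0)$, we get $|\bar x|\le v_1(y)-v_1(\bar y)<1$. Thus $\bar x$ is interior to $X$, while $\bar y\in\partial u_1(\bar x)\setminus\bar\Omega$. Gradients of $u_1$ lie in $\bar\Omega$, so $u_1$ is not differentiable at $\bar x$.

This argument used only (7), which is stable under uniform convergence of potentials. We may therefore extend $q$ by 1, mollify it and renormalize. This does not increase its contrast beyond 9. ∎

### 4.2 Proof of Regularity below Contrast 9 in Theorem 2

For $a\ge2$ and $|t|\le s$, define

$$K_a=\cot^2\frac{\pi}{2a},\qquad H_a(s,t)=\tfrac12\operatorname{Re}\big(s+it/\sqrt{K_a}\big)^a.\tag{8}$$

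The function $H_a$ is positive inside the sector, vanishes on its sides, and solves $H_{ss}+K_aH_{tt}=0$. The constant $K_a$ increases with $a$, and $K_2=1$, $K_3=3$.

**Lemma 4.** *If $v$ is as in Proposition 2(c) with $K=K_a$, then $\operatorname{diam}\{v<h\}=O(h^{1/a})$ as $h\to0$.*

*Proof.* In any orthonormal coordinates, set $W(s,t)=\min_{y_2}(v(s,y_2)-ty_2)$ on $[-\delta,\delta]^2$. Choose $\delta$, independently of the coordinates, so that the minimum is attained near $0$. The function $W$ is convex in $s$ and concave in $t$.

For smooth $v$ we have $W_{ss}=\det D^2v/v_{22}$ and $W_{tt}=-1/v_{22}$. Therefore

$$W_{ss}+KW_{tt}\le0\le KW_{ss}+W_{tt}.$$

By approximation using Proposition 2(b), these inequalities hold in distributions in general. Sum over the four choices of signs to define

$$Z(s,t)=\sum_{\pm,\pm}\big[W(\pm s,\pm t)-W(\pm t,\pm s)\big].$$

Then $Z_{ss}+KZ_{tt}\le0$, $Z$ is concave in $t$, and $Z=0$ on the diagonals. Since $W(\cdot,0)\ge0\ge W(0,\cdot)$, we have $Z(\delta,0)\ge\min_{|y|\ge\delta}v>0$. Concavity gives $Z(\delta,t)\ge cH_a(\delta,t)$. The maximum principle on the triangle $|t|\le s\le\delta$ yields $Z(s,0)\ge cs^a$.

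Now align $e_1$ with the long axis of the ellipse in Proposition 2(c), whose semi-axes are $w\ge h/w$. For $s=w/(2C_K)$, the inner inclusion gives $W(\pm s,0)\le h$. The outer inclusion gives $v(0,y_2)\ge w|y_2|/C_K$ for $|y_2|\ge C_Kh/w$, so $-W(0,\pm s)\le h/2$. Hence $cs^a\le Z(s,0)\le6h$. ∎

Consider a planar transport plan with support $\Sigma$, source $X$, target $Y$, and a marked pair in $\Sigma$. By *$L$-coordinates* we mean (2) at that pair with $h=\det L>0$. They preserve the density bounds. Call $L$ *$M$-good* if, in these coordinates,

$$\min(|x|,|y|)\le1\ \Longrightarrow\ \max(|x|,|y|)\le M\quad\text{on }\Sigma,$$

and both $X\cap B_1$ and $Y\cap B_1$ have area at least $1/M$.

The next lemma, proved in Appendix B, treats the limiting problems with straight sides.

**Lemma 5.** *Let $X,Y\subset\mathbb R^2$ be finite intersections of closed half-planes, containing $0$, whose tangent cones at $0$ have opening at least $\theta$. Let $\Sigma\subset X\times Y$ be compact and cyclically monotone, with marked pair $(0,0)\in\Sigma$. Suppose $\Sigma$ carries a measure with marginal densities $f\le1$ and $g\le K$, such that, near $0$, $f=1$ on $X$ and $g\ge1/K$ on $Y$.*

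*Then there are $M_0$-good matrices $A_h\to0$, where $M_0$ depends only on $K$ and $\theta$. If $K<3$ and both tangent cones are products of coordinate lines or half-lines, then $\|A_h\|^3=o(\det A_h)$.*

*Proof of Theorem 2.* **Step 1: Normalization.** Put $K=\sqrt\Lambda<3$. After dilating the square by a factor bounded above and below, the source has density 1 and the target density lies in $[1/K,K]$. Mark any pair $(\bar x,\bar y)$ in the support $\Sigma$ of the optimal plan. Since $B_{\theta/2}\subset\Omega\subset B_1$, we can fix $M>M_0$, depending only on $K$ and $\theta$, such that the identity is $M$-good.

Let $e(L)=\|L\|^2/\det L$ be the eccentricity of $L$. Let $G$ consist of the number 1 and the nonzero absolute values of the coordinates of the vectors $\nabla F_i(\bar y)$. Its cardinality is bounded in terms of $\theta$. Call $L$ *$\delta$-exceptional* if $|\log(\gamma e(L))|\le1/\delta$ for some $\gamma\in G$.

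**Step 2: Passing to a smaller scale.** We claim that some $\delta=\delta(K,\theta)>0$ has the following property. Suppose $L$ is $M$-good and

$$\|L\|\le1,\qquad\varepsilon\le\delta,\qquad\varepsilon\|L\|^3/\det L\le\delta.\tag{9}$$

Then there is $A$ such that $LA$ is $M$-good, $\|A\|\le1/2$ and $\det A\ge\delta$. Unless $L$ is $\delta$-exceptional, we can also require $\|A\|^3\le\det A$.

Suppose the claim fails along a sequence with $\delta\to0$. We pass to subsequences freely. In $L$-coordinates, $F_i/|L^\top\nabla F_i(\bar y)|$ has unit gradient at the origin and Hessian $O(\varepsilon\|L\|^3/\det L)$. So the domains converge to intersections $X,Y$ of half-planes, which have nonempty interior by goodness. Restricted to $\bar B_M\times\bar B_M$, the plans converge weakly and the sets $\Sigma$ converge in Hausdorff distance. The limit is cyclically monotone and satisfies the density hypotheses of Lemma 5.

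Only sides passing through the origin in the limit affect the tangent cones. For each such target side, $F_i(\bar y)\to0$, and thus $n_i\cdot\bar y\ge\theta-o(1)$. In the original coordinates, the limiting normals of these sides are therefore distinct and lie in an arc of length at most $\pi-2\theta$. At most two source sides are involved, and they are adjacent. There are two cases.

*Bounded eccentricity.* Undo the limit of $L/\sqrt{\det L}$. Both cones then have opening at least $\theta$.

*Unbounded eccentricity.* Rotate the new coordinates so that $L=O\operatorname{diag}(w,t)$, with $O$ orthogonal and $w/t\to\infty$. Target normals transform by $L^\top$, so all but at most one converge in direction to $\pm e_1$. Source normals transform by $L^{-1}$, so all but at most one converge in direction to $\pm e_2$.

A shear fixing these two families of normals makes one remaining normal parallel to an axis. If there is a remaining target normal $n$ and also a remaining source normal $m$, then $|L^\top n|\asymp t$ and $|L^{-1}m|\asymp1/w$. The cosine of their transformed angle thus has absolute value comparable to $e(L)|n\cdot m|$, which must be bounded.

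For nonexceptional $L$, this bounded quantity tends to zero. The same shear then makes both cones products along the axes. For exceptional $L$, a further diagonal map of determinant one makes both openings at least $\pi/4$.

In every case Lemma 5 applies after a fixed change of determinant one. Nonexceptional sequences have unbounded eccentricity, since $1\in G$, so its last assertion applies to them. We obtain a fixed $M_0$-good matrix $A$ for the limit, with the required norm bounds.

A pair with $\min(|x|,|y|)\le1$ in $LA$-coordinates lies in $\bar B_M\times\bar B_M$ in $L$-coordinates. Since $M>M_0$, convergence shows that $LA$ is eventually $M$-good. This contradiction proves the claim.

**Step 3: Iteration.** Set $L_0=I$, $L_{k+1}=L_kA_k$ and $h_k=\det L_k$. A nonexceptional step increases $\log e(L_k)$ by at most $\frac13\log(1/\det A_k)$. An exceptional step changes it by at most $\log(1/\delta)$.

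Let $\mathcal I$ be the union of the intervals of radius $2/\delta$ about the points $-\log\gamma$, $\gamma\in G$. The length of $[0,\log e(L_k)]\setminus\mathcal I$ is unchanged by exceptional steps. Summing over the other steps gives $\log e(L_k)\le|\mathcal I|+\frac13\log(1/h_k)$. Hence

$$\|L_k\|^3\le C_*h_k,\qquad C_*=C_*(K,\theta)\ge1.$$

If $\varepsilon\le\delta/C_*$, then (9) persists and the iteration continues forever.

For $(x,y)\in\Sigma$, goodness now shows that $|x-\bar x|\le ch_k^{2/3}$ implies $|y-\bar y|\le Ch_k^{1/3}$. Since $\delta\le h_{k+1}/h_k\le1/4$, we conclude that $|y-\bar y|\le C|x-\bar x|^{1/2}$. The marked pair was arbitrary, so $\Sigma$ is the graph of a $1/2$-Hölder map. ∎

### 4.3 Proof of the Voronoi Theory in Theorem 3

Magnify $\tilde V_j$ by $1/r$. Within $B_2$, it is cut out by the sites $\exp_{c_j}(rw)$ with $1\le|w|\le4$. Put $n=w/|w|$. By (1), each such site contributes a constraint $F_w<0$, where

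$$F_w(y)=n\cdot y-\frac{|w|}2+\frac{r^2|w|}6\mathrm{Rm}(y,n,n,y)+O(r^3)\quad\text{in }C^2(B_2).\tag{10}$$

*Part 1.* For small $r$, the Hessian of $F_w$ is positive on $\nabla F_w^\perp$. Every critical point of $F_w$ along a segment is therefore a strict local minimum. It follows that $\{F_w<0\}$ is convex. The cell is convex too, and Proposition 1 applies.

*Part 2.* Take a site near the point of negative Ricci curvature, and let $w$ correspond to a nearest other site. The point $w/2$ lies on the boundary of the cell. By the equality case of the triangle inequality, no other constraint is active there. The trace of $D^2F_w$ on $\nabla F_w^\perp$ is $\frac13r^2|w|\operatorname{Ric}(n,n)+O(r^3)<0$, so the point is concave.

Apply Theorem 1 with $\omega$ proportional to the volume density. It supplies a factor $q$, possibly constant, which we rescale to take values in $[1,9]$. Extend it by 1 and normalize to obtain $Q$. If the Ricci curvature is negative everywhere, make this choice on every cell before normalizing.

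*Part 3.* Suppose two sites have $|w|\le|w'|$ and $|n-n'|\le1/20$. Since $|w-w'|\ge0.9$ for small $r$, we have $|w'|-|w|\ge0.7$. By (10), $F_{w'}<F_w$ on $B_2$, so the constraint from $w'$ can be discarded.

The remaining constraints satisfy Theorem 2 with $\theta=1/20$ and error $O(r^2)$. The density in normal coordinates has contrast at most $\Lambda(1+O(r^2))\le(\Lambda+9)/2$. Theorem 2 therefore applies for small $r$. ∎

Formula (10) also supplies the open kernel asked for in Appendix B of [8]. For $y_0\in B_{1/4}$, we have $\nabla F_w(y)\cdot(y-y_0)>0$ on $\{F_w=0\}$. Thus, for fine nets on any closed manifold, $\tilde V_j$ is star-shaped about every point of $B_{r/4}$.

## 5 Conclusion

When a density is only bounded above and below, making Voronoi cells smaller does not always substitute for making them convex. From contrast 9 onward, a density can amplify arbitrarily weak boundary curvature into a loss of continuity. Below 9 this cannot happen on sufficiently fine cells of a surface, even at their corners.

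Failure at contrast 9 holds in every dimension $d\ge2$, but we have proved sharpness only for $d=2$. The critical contrast in higher dimensions may be smaller.

## References

1. L. Caffarelli. The regularity of mappings with a convex potential. *J. Amer. Math. Soc.* 5, 1992.
2. L. Caffarelli. Boundary regularity of maps with convex potentials. *Comm. Pure Appl. Math.* 45, 1992.
3. S. Chen and A. Figalli. Boundary ε-regularity in optimal transportation. arXiv:1412.5747.
4. S. Chen, Q.-R. Li, Y. Li, J. Liu and X. Wu. Hausdorff dimension of the singular set in optimal transport. arXiv:2610.28228.
5. S. Chen, J. Liu and X.-J. Wang. Global regularity of optimal mappings in non-convex domains. *Sci. China Math.* 62, 2019.
6. J. Liu and J. Lu. Sharp interior $W^{2,p}$ estimates for the Monge–Ampère equation. arXiv:2612.21887.
7. O. Chodosh, V. Jain, M. Lindsey, L. Panchev and Y. Rubinstein. On discontinuity of planar optimal transport maps. arXiv:1312.2929.
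8. B. Dahal, A. Havrilla, M. Chen, T. Zhao and W. Liao. On deep generative models for approximation and estimation of distributions on manifolds. arXiv:2302.13183.
9. A. Figalli. *The Monge–Ampère Equation and Its Applications.* EMS, 2017.
10. A. Figalli and Y.-H. Kim. Partial regularity of Brenier solutions of the Monge–Ampère equation. *Discrete Contin. Dyn. Syst.* 28, 2010.
11. N. Gigli and S. Mosconi. The abstract Lewy–Stampacchia inequality and applications. *J. Math. Pures Appl.* 104, 2015.
12. Y. Jhaveri. On the (in)stability of the identity map in optimal transportation. arXiv:1710.03708.
13. X. Lu, J. Yan, B. Yu and Y. Zhou. Sharp Hessian integrability for the planar Monge–Ampère equation. arXiv:2610.21956.
14. X.-N. Ma, N. Trudinger and X.-J. Wang. Regularity of potential functions of the optimal transportation problem. *Arch. Ration. Mech. Anal.* 177, 2005.
15. R. McCann and A. Rakshit. Discontinuities in optimal transport between nonconvex domains. arXiv:2611.03950.
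16. O. Savin and H. Yu. Regularity of optimal transport between planar convex domains. *Duke Math. J.* 169, 2020.
17. C. Villani. *Optimal Transport: Old and New.* Springer, 2009.
18. X.-J. Wang. Some counterexamples to the regularity of Monge–Ampère equations. *Proc. Amer. Math. Soc.* 123, 1995.

## Appendix A. Construction of the Planar Barriers

We prove Lemma 3. Fix a smooth even function $0\le\chi\le1$, equal to 1 on $[-1/2,1/2]$ and supported in $[-1,1]$. Put $\hat\chi(s,t)=\chi(s/2)\chi(t/2)$ and $\varrho=\max(|s|,|t|)$.

### A.1 Varying the degree of homogeneity

Let $\zeta$ be smooth and nondecreasing, with $\zeta(p)=e^p$ for $p\le-1$ and $\zeta(p)=1$ for $p\ge0$. For small $\sigma,\epsilon>0$ and large $N$, define

$$Z(p)=1-\big(1-\zeta(\sigma p)\big)\big(1-\zeta(-\sigma(p+N))\big),\qquad a(p)=3+\epsilon-(1+\epsilon)Z(p).$$

Then $Z=1$ outside $[-N,0]$. Moreover,

$$|Z'|+|Z''|\le C\sigma Z,\qquad\int_{-N}^0Z\le4/\sigma,\qquad Z(\log\varrho)\ge c\varrho\quad(\varrho\le3).$$

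On the sector $|t|\le s$, use (8) to set

$$H(s,t)=\exp\Big(\int_0^{\log s}a(p)\,dp\Big)\,H_{a(\log s)}(1,t/s).$$

Extend it by $H(-s,t)=H(s,t)=-H(t,s)$. Since it vanishes on the diagonals, the extension is $C^{1,1}$.

Let $m(\varrho)=\exp\int_0^{\log\varrho}(a-2)\le1$. Then $H=W^\circ$ for $\varrho\ge1$, and $H=m_0W^\circ$ for $\varrho\le e^{-N}$, where $m_0=m(e^{-N})$. In between,

$$m(\varrho)\le C_\sigma\varrho^{1+\epsilon}.\tag{11}$$

In the sector, differentiation gives $D^2H=m\,[D^2H_a(1,t/s)+O(\sigma Z)]$. For $2\le a\le4$, the quantity $\partial_{ss}H_a=-K_a\partial_{tt}H_a$ at $(1,t/s)$ is bounded above and below by positive constants. Also $1\le K_a\le3+C\epsilon-cZ$.

Fix $\sigma$ to be a small absolute constant. Then $H_{ss}\asymp-H_{tt}\asymp m$. For some absolute $c_0\le1/2$,

$$\tfrac34\le\frac{H_{ss}}{-H_{tt}}\le3+C\epsilon-c_0\varrho\qquad(|t|\le|s|\le3).\tag{12}$$

In the other two sectors, (12) holds for the reciprocal ratio.

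### A.2 Using the curvature term

Let $\lambda^2=1+C\epsilon$, with $C$ as in (12), and set $\hat H(s,t)=H(s,\lambda t)$. This divides the ratio in (12) by $\lambda^2$ and removes the excess $C\epsilon$ where $\lambda t\le|s|$. An excess $O(\epsilon)$ remains in the reciprocal ratio only where $\lambda t\ge\max(|s|,e^{-N})$. There, (11) gives $\hat H_{ss}\le Ct$. Thus, for $t\ge0$ and $\varrho\le2$,

$$\hat H_{ss}\le(3-c_0\varrho)(-\hat H_{tt}),\qquad-\hat H_{tt}\le(3-c_0\varrho)\hat H_{ss}+C'\epsilon t.$$

Choose $\epsilon=\kappa/(2C')$ and define

$$G=W^\circ+\hat\chi\,\big(\hat H-W^\circ-\kappa t^3/6\big).$$

For $\varrho\le1$, the cubic adds $\kappa t$ to $-G_{tt}$. Since $\kappa'\le2\kappa$ and $\frac32\kappa\le2\kappa'$, the function $G$ satisfies both inequalities in Lemma 3(c), with $\varrho$ in place of $R$. For $1\le\varrho\le2$ they hold because $D^2G=D^2W^\circ+O(\kappa)$. Also $G_t(s,0)=0$.

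### A.3 Separating the two barriers

Put $\ell=e^{-N}/3$ and $\tau=m_0/(\kappa\ell)$. By (11), $\tau\to0$ as $N\to\infty$ with $\kappa$ fixed. For $\varrho\le2$,

$$\frac{G(\ell s,\ell t)}{\kappa\ell^3}=G_\tau(s,t):=-\frac{t^3}6+\frac\tau2(s^2-\lambda^2t^2).$$

In these rescaled variables, define

$$\begin{aligned}W^-&=G_\tau+\tau^{2/3}t\,\chi(s)\chi(t),\\ W^+&=G_\tau+\hat\chi\,\big[\beta t^3+C_1\tau\chi(s)-C_2\tau t^2+\tau^2\big].\end{aligned}$$

Outside this small region, set $W^\pm=G$. Here $\beta$ is a small absolute constant. Choose $C_1$ by Young's inequality so that $\tau^{2/3}t\le\frac\beta2t^3+C_1\tau$, and put $C_2=\frac12C_1\|\chi''\|_\infty$.

For small $\tau$, we have $\frac\beta2t^3-C_2\tau t^2\ge-C\tau^3\ge-\tau^2$. Hence $W^-\le W^+$.

Write $k=\kappa'/\kappa\in[0.9,1.1]$. Up to errors bounded by $(C\beta+o(1))(t+\tau)$, we have

$$\begin{aligned}W^-_{ss}+kt&=kt+\tau,&-W^-_{tt}&=t+\lambda^2\tau,\\ W^+_{ss}+kt&=kt+\tau+C_1\tau\chi''(s)\hat\chi,&-W^+_{tt}&=t+\lambda^2\tau+2C_2\tau\hat\chi.\end{aligned}$$

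This uses that the $t$-derivatives of the cutoffs vanish for $t\le1/2$. So $W^\pm_{tt}$ is bounded above by a negative constant, and (c) holds in this region with the factor 2 in place of $3-c_0R$. Outside the region, $R=\varrho$ in the original variables. This proves (c).

The boundary conditions in (b) follow from the formulas. For (a), the function $G$ has uniformly bounded Hessian and vanishes to first order at the origin, while the modifications are $O(\ell^2)$ in $C^1$. Finally, in the rescaled variables,

$$W^-(0,\tau^{1/3})=\tfrac56\tau+o(\tau)>\tfrac12\tau+\tau^2=W^+(\pm1,0).$$

This proves (d). ∎

## Appendix B. Transport between Convex Cones

We prove Lemma 5. Sections B.1 and B.2 are local versions of classical arguments, chiefly those of [2]. Constants depend only on $K$ and $\theta$.

### B.1 Local potentials

By Rockafellar's theorem, $\Sigma$ lies in the subdifferential of a convex function. Extending this function and its conjugate from the projections of $\Sigma$ gives Lipschitz convex functions

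$$u(x)=\max_{(x',y')\in\Sigma}(x\cdot y'-v(y')),\qquad v(y)=\max_{(x',y')\in\Sigma}(x'\cdot y-u(x')).$$

We normalize them to be nonnegative and to vanish at $0$. On $\Sigma$ we have $u(x)+v(y)=x\cdot y$. Subgradients of $u$ lie in $Y$, and those of $v$ lie in $X$. Near $0$, the projections of $\Sigma$ cover $X$ and $Y$, and the marginal bounds give $\mu_u\ge K^{-1}\mathbf 1_X$ and $\mu_v\ge K^{-1}\mathbf 1_Y$.

The function $v$ is strictly convex on $Y$ near $0$. Suppose instead that it is affine on a segment. Choose a transverse direction into $Y$ at the midpoint, and subtract the supporting plane that realizes the derivative in that direction. On the triangle with this base and apex at distance $t$ in that direction, the result is nonnegative and $o(t)$. This contradicts Proposition 2(a). The same argument applies to $u$ on $X$.

The conjugate of $v$ equals $u$ on $X$ near $0$, and conversely. Strict convexity therefore shows that $u$ and $v$ are $C^1$ near $0$, with zero gradient at $0$. In particular, $x\to0$ if and only if $y\to0$ along $\Sigma$. Almost every slope is a subgradient at no more than one point, so the marginal bounds also give

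$$K^{-1}\mathbf 1_X\le\mu_u\le K\mathbf 1_X,\qquad K^{-1}\mathbf 1_Y\le\mu_v\le K\mathbf 1_Y\quad\text{near }0.\tag{13}$$

### B.2 An extension estimate

We claim that, for small $y\in Y$, small $h>0$ and affine $p$,

$$|v-p|\le h\text{ on }[0,y]\quad\Longrightarrow\quad(v-p)(-cy)\le Ch.\tag{14}$$

Take $S=\{v<l\}$ from Proposition 2(d), with centroid $y/10$ and height $3h$. A planar centroid divides every chord through it in ratio at most $2:1$. Hence $l-v\le9h$.

The set $S$ shrinks to $0$ as $y,h\to0$. Otherwise $v$ would vanish on a segment centered at $0$. But $u(x)=o(|x|)$ implies $v(z)>0$ whenever $x\cdot z>0$ for some $x\in X$, and $X$ has interior.

Let $\frac12S$ be the dilation of $S$ about its centroid. Convexity of $Y$ and (13) give $\mu_v(S)\le4K^2\mu_v(\frac12S)$. After affine normalization of $S$, the gradient bound on $\frac12S$ makes this $O(h^2)$. Proposition 2(a) then gives

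$$l-v\le Ch\operatorname{dist}(\cdot,\partial S)^{1/2}\tag{15}$$

in the normalized coordinates.

Put $\varphi(s)=(l-v)(sy)$, positive on an interval $(s_-,s_+)$. The affine function $b(s)=(l-p)(sy)$ is within $h$ of $\varphi$ on $[0,1]$, so $b(0.1)\ge2h$ and $b(0)\le10h$.

If $s_->-0.1$, the centroid property gives $s_+<1$, so $b(1)\le h$. Then $b(0)\ge2h$ and $\varphi(0)\ge h$, and (15) forces $s_-\le-c$. Thus $s_-\le-c$ in either case, for some $c\le0.1$. We conclude that $(v-p)(-cy)\le b(-c)\le18h$, which is (14).

### B.3 Good coordinates

For $(x,y)\in\Sigma$ near the origin, apply (14) with $p(z)=x\cdot z$ and $h=u(x)$. Since $v\ge0$, we get $x\cdot y\le Cu(x)$. Together with the symmetric statement, this gives

$$u(x)\asymp v(y)\asymp x\cdot y.\tag{16}$$

Let $E=\{x\in X:u\le h\}$ and $F=\{y\in Y:v\le h\}$. These convex sets shrink to $0$. By (16) and convexity, $\Sigma$ sends $E$ into $CF$ and $F$ into $CE$. Hence $|E|\asymp|F|$.

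Applying (14) with $p=0$ gives $v(-cy)\le Ch$ for $y\in F$. Since $u(x)+v(z)\ge x\cdot z$ for $x\in E$ and all $z$, it follows that

$$|x\cdot y|\le Ch\quad\text{on }E\times F.\tag{17}$$

If $y\in Y$ and $v(y)=h$, its partner $x$ satisfies

$$x\in CE,\qquad x\cdot y\ge h.\tag{18}$$

Thus $F$ contains the sector $Y\cap B_{ch/\operatorname{diam}E}$. The opening bound gives $|F|\ge ch\operatorname{diam}F/\operatorname{diam}E$. Multiplying by the symmetric inequality yields $|E||F|\ge ch^2$, so $|E|,|F|\ge ch$.

By John's lemma, choose $A$ with $AB_{1/2}\subset\operatorname{conv}(F\cup-F)\subset A\bar B_1$. Then (17) gives $E\subset ChA^{-\top}B_1$. The two area bounds imply $\det A\asymp h$.

In $A$-coordinates, $E$ and $F$ lie in $B_C$ and have area at least $c$. By (18) and its symmetric version, they contain $X\cap B_c$ and $Y\cap B_c$, respectively. Hence a small constant multiple $A_h$ of $A$ is $M_0$-good, with

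$$\det A_h\asymp h,\qquad\|A_h\|\le C\operatorname{diam}F.$$

### B.4 Reflection for product cones

Suppose both tangent cones are products along the axes. If $Y\subset\{y_i\ge0\}$, then $u$ is nondecreasing in $x_i$. Strict convexity then excludes $-e_i$ from the tangent cone of $X$. The same holds with signs reversed or with $X$ and $Y$ exchanged. So the two cones coincide, and we may take their half-line factors to be positive.

For such a factor, $y_i=0$ implies $x_i=0$ on $\Sigma$ near the origin. Otherwise $u$ would be constant on a segment from $x$ in direction $-e_i$.

Replace $y_i$ by $|y_i|$ in $v$ for each half-line factor. The resulting function $\hat v$ is convex and is $C^1$ near $0$. Its gradient maps each reflection axis into the same axis, so reflection creates no Monge–Ampère mass. By (13), $K^{-1}\le\mu_{\hat v}\le K$ near $0$.

If $K<3$, then $K=K_a$ for some $a<3$. Lemma 4 gives $\operatorname{diam}F=O(h^{1/a})$. Therefore $\|A_h\|^3=O(h^{3/a})=o(\det A_h)$. ∎
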